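# When Does Sliced Regression Forget Its Initial Value?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliced regression (Wang and Xia, 2008, SR) is computed by an alternating least squares iteration, whose theory starts from a consistent initial estimate. We ask what the iteration does from an arbitrary one, when the kernel is Gaussian. For normal predictors and the correct working dimension, the population iteration can be solved exactly. If no initial principal angle with the central subspace of the sliced response is a right angle, each angle evolves by $\tan\theta\mapsto\tan\theta/(2+\tan^2\theta)$, whatever the link, the bandwidth and the number of predictors. With fixed dimensions and bandwidths, all starts bounded away from orthogonality lead to the same $\sqrt n$-consistent estimate, with probability tending to one. Conversely, fix any bandwidth and at least three slices. Among predictor laws with a density and finite variance, only the normal makes the population iteration converge to the truth from almost every start in every single-index model. Every other elliptical law in this class admits a smooth model in which an open set of starts is trapped away from the truth.

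KEY WORDS: characterization of the normal distribution; global convergence; minimum average variance estimation; principal angles; sliced regression

## 1. INTRODUCTION

Wang and Xia (2008) combined the slicing of Li (1991) with minimum average variance estimation (Xia et al., 2002, MAVE) to estimate the central subspace (Cook, 1998, CS). Their sliced regression (SR) estimate is the limit of an iteration, which alternates between fitting local linear models to the slice indicators and updating the directions by least squares. The theory for this iteration is local. Like that of the closely related algorithm of Xia (2007), it starts from a consistent pilot, obtained by smoothing over all the predictors.

In their Section 2.7 and Example 6, Wang and Xia report that four different pilots give the same final errors to every digit shown. Their explanation is that the pilots are typically all consistent. They also warn that ordinary least squares (OLS) is a poor pilot for a symmetric regression, where it is inconsistent. This raises two questions. Does the pilot need to be consistent at all? If not, for which predictor distributions does SR forget where it started?

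Global results are available for other algorithms. For normal predictors, Bietti et al. (2022) described the critical points of a single-index least squares criterion, and Bietti et al. (2023) proved global convergence of a population gradient flow for multi-index models. The time that such gradient methods need depends on the link and on the number of predictors (Ben Arous et al., 2021). Closest in spirit to our positive result is Dudeja and Hsu (2018), who showed that two normalized gradient steps on a suitable Hermite polynomial criterion recover a single index. For spherical predictors and a known link, Bruna et al. (2023) gave conditions that exclude bad local minima outside a band of nearly orthogonal directions. For MAVE itself, Pautrel and Portier (2026) replace the alternation by a stochastic gradient method. None of these results describes the SR iteration, whose steps are not small and whose kernel weights change at every step.

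We answer both questions for the Gaussian kernel, which is the one used in Wang and Xia's simulations. For normal predictors, the population iteration has a closed form in which the link does not appear. One step from almost any start brings the usual subspace error down to at most $1/3$, and each later step at least halves the tangent of every principal angle. The local factor $1/2$ already occurs in the single-index analysis of Xia (2006); what we add is the exact global map. We then show that global convergence for all links characterizes the normal law, separately at each bandwidth. In particular, the linearity condition of Li (1991) is not enough.

Section 2 sets up the iteration and states the results. Section 3 works out three examples, and Section 4 discusses the limitations. The proofs are in the appendices.

## 2. THE SLICED REGRESSION ITERATION

### 2.1. Model and Notations

Let $Y$ be the response, $X\in\mathbb R^p$ the predictor, and $z_1,\dots,z_H$ the indicators that $Y$ falls in each of $H$ fixed slices. Write $\mathcal S(B)$ for the column space of a matrix $B$, and $|B|$ and $\sigma_{\min}(B)$ for its largest and smallest singular values. For two subspaces of equal dimension, $\Delta$ denotes the norm of the difference of their projections, which is the sine of their largest principal angle. The following conditions are assumed throughout.

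**(C1)** $X$ has a Lebesgue density, mean zero and covariance $I_p$, with $p\ge2$.

**(C2)** $P(z_k=1\mid X)=G_k(B_0^\top X)$ for measurable functions $G_k$, where $B_0$ is $p\times d_0$ with orthonormal columns and $1\le d_0<p$. No proper subspace of $\mathcal S_0=\mathcal S(B_0)$ allows such a representation.

**(C3)** The kernel is $K_h(v)=(2\pi h^2)^{-d/2}\exp\{-|v|^2/(2h^2)\}$, where $d$ is the working dimension. The trimming function $\rho$ is continuously differentiable, vanishes on $[0,\omega_0]$ and is positive on $(\omega_0,\infty)$, for some $\omega_0>0$. Trimming does not discard everything: for every orthonormal $B\in\mathbb R^{p\times d}$ and every bandwidth used, the function $w(u)=EK_h(B^\top X-u)$ satisfies $P\{w(B^\top X)>\omega_0\}>0$.

SR standardizes the predictors, so the normalization in (C1) costs nothing. It turns elliptical laws into spherical ones, and all angles are measured on this scale. In (C2), $\mathcal S_0$ is the CS of the sliced response, which is the target of SR. It equals the CS of $Y$ when the slices are exhaustive. We put $Q_0=I_p-B_0B_0^\top$.

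### 2.2. The Iteration

Let $B\in\mathbb R^{p\times d}$ be the current orthonormal matrix and $X'$ an independent copy of $X$. Put
$$U=B^\top X,\qquad U'=B^\top X',\qquad Z=X-X',\qquad W=\rho\{w(U')\}K_h(U-U').$$
One population iteration consists of the following steps.

*Step 1:* For each $u$ and $k$, let $a_k(u)$ and $b_k(u)$ minimize $E[K_h(U-u)\{z_k-a-b^\top(U-u)\}^2]$.

*Step 2:* Let $\Gamma\in\mathbb R^{p\times d}$ minimize $\sum_kE[W\{z_k-a_k(U')-b_k(U')^\top\Gamma^\top Z\}^2]$.

*Step 3:* Replace $B$ by $\Gamma(\Gamma^\top\Gamma)^{-1/2}$.

The sample iteration standardizes $n$ independent observations by their sample mean and covariance, and replaces the expectations over $(X,Y)$ and $X'$ by sample averages. This is the algorithm in Section 2.4 of Wang and Xia (2008). Since the kernel is radial, both iterations act on subspaces. We denote the two maps by $T_h$ and $\hat T_h$, the start by $B_{(0)}$, and the $t$th iterate by $B_{(t)}$.

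Write $b_k=b_k(U')$ and $r_k=z_k-a_k(U')-b_k^\top B^\top Z$, and define
$$\Psi=\sum_kE(Wr_kZb_k^\top),\qquad D=\sum_kE(Wb_kb_k^\top),\qquad \mathcal H(A)=\sum_kE(WZZ^\top Ab_kb_k^\top).$$
The normal equation of Step 2 is
$$\mathcal H(\Gamma-B)=\Psi. \tag{2.1}$$
Because $X$ has a density, $\operatorname{tr}\{A^\top\mathcal H(A)\}=\sum_kE\{W(Z^\top Ab_k)^2\}$ vanishes exactly when $AD=0$. Hence Step 2 has a unique solution exactly when $D$ is nonsingular. We say that $T_h$ is *defined* at $B$ if $D$ is nonsingular and $\Gamma$ has rank $d$.

### 2.3. The Motivation

Our analysis begins with an identity that needs normality only in the irrelevant directions.

**Proposition 1.** *Suppose that $Q_0X$ is normal and independent of $B_0^\top X$. Then, for every $d$, $h$ and $B$,*
$$B^\top\Psi=0,\qquad Q_0\Psi=-Q_0BD. \tag{2.2}$$
*Every fixed point of $T_h$ is therefore contained in $\mathcal S_0$. If $d=d_0$ and $D$ is nonsingular, then $B^\top B_0$ is nonsingular and*
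$$B+\Psi D^{-1}=B_0(B^\top B_0)^{-1}. \tag{2.3}$$

The proof, in Appendix A, applies the identity of Stein (1981) to the local residuals. Brillinger (1982) and Li (1992) used the same identity for global moments. By (2.3), the quantities that SR computes at a wrong $B$ already determine $\mathcal S_0$ exactly. What remains is to find how far Step 2 moves toward it.

### 2.4. Theoretical Results

**Theorem 1.** *Let $X$ be normal. The bandwidth may change from one step to the next.*

*(i) Let $d=d_0$. Then $T_h$ is defined at $B$ if and only if $B^\top B_0$ is nonsingular, and in that case*
$$\Gamma=\tfrac12\{B+B_0(B^\top B_0)^{-1}\}. \tag{2.4}$$
*Each principal angle $\theta$ between $\mathcal S(B)$ and $\mathcal S_0$ is replaced by $\theta_+$, where*
$$\tan\theta_+=\frac{\tan\theta}{2+\tan^2\theta}. \tag{2.5}$$
*Consequently, if $B_{(0)}^\top B_0$ is nonsingular, then $\Delta\{\mathcal S(B_{(t)}),\mathcal S_0\}\le\min(1/3,\,2^{-t-1/2})$ for all $t\ge1$.*

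*(ii) Let $d<d_0$. As long as the iteration is defined, $|Q_0B_{(t)}|\le2^{-t}|Q_0B_{(0)}|$.*

Neither the link, the number of slices, the bandwidth, the trimming nor $p$ appears in (2.5). The factor $1/2$ in (2.4) has a simple source. Step 2 regresses on the difference $X-X'$, which has twice the variance of $X$, while only $X$ is related to the response.

*Remark 2.1.* The proofs use only that the $z_k$ are bounded functions of $Y$ that are independent of $X$ given $B_0^\top X$, with $\mathcal S_0$ minimal for their conditional means. Steps 1–3 therefore behave in the same way for finite families of bounded transformations, such as those considered by Yin and Li (2011).

The next theorem carries this behavior over to the sample.

**Theorem 2.** *Let $X$ be normal and $d=d_0$. Suppose that the model and the bandwidths do not depend on $n$, and that all steps after the first $t_0\ge1$ use the same bandwidth $\hbar$. Then there are random subspaces $\hat{\mathcal S}_n$ with*
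$$\Delta(\hat{\mathcal S}_n,\mathcal S_0)=O_p(n^{-1/2})$$
*such that, for every $\eta>0$, the following holds with probability tending to one. Simultaneously for all starts with $\sigma_{\min}(B_0^\top B_{(0)})\ge\eta$, the sample iteration is defined at every step, and*
$$\Delta\{\mathcal S(B_{(t)}),\hat{\mathcal S}_n\}\le(2/3)^{t-t_0}\quad\text{for all }t\ge t_0 .$$

Thus different starts have exactly the same limit. The start may depend on the data, provided that $1/\sigma_{\min}(B_0^\top B_{(0)})=O_p(1)$. A uniformly random start satisfies this requirement.

*Remark 2.2.* Theorem 1 of Wang and Xia (2008) gives the $\sqrt n$ rate for $d_0\le3$. For $d_0>3$ and normal predictors, their Remark 2.8 fits one direction per slice, at a possible loss of exhaustiveness. Theorem 2 shows that keeping the bandwidth fixed is enough, for every $d_0$ and with no smoothness of the link. Fixed smoothing also underlies the parametric rate of the different estimator of Yuan et al. (2023).

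We now turn to the converse. A *single-index model* means (C2) with $d_0=1$, and then we take $d=1$. We call the model *smooth* if the $G_k$ have bounded derivatives of all orders.

**Theorem 3.** *Suppose that $X$ is not normal. Fix any $H\ge3$ and any bandwidth $h>0$, used at every step.*

*(i) If $X$ is not spherical, there is a smooth single-index model in which the population iteration converges to $\mathcal S_0$ from no start.*

*(ii) If $X$ is spherical, there is a smooth single-index model with the following property. The line $\mathcal S_0$ is a fixed point of $T_h$, but some compact set $\mathcal T$ of lines, with nonempty interior and not containing $\mathcal S_0$, is mapped by $T_h$ into its own interior. With probability tending to one, no sample iteration started in $\mathcal T$ ever leaves it.*

Theorems 1 and 3 together give the characterization.

**Corollary 1.** *Fix $H\ge3$ and $h>0$. The population iteration converges to $\mathcal S_0$ from almost every start, in every single-index model, if and only if $X$ is normal.*

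*Remark 2.3.* The two failures in Theorem 3 are of different kinds. Part (i) reflects smoothing bias, which Wang and Xia remove by letting the bandwidth shrink. In part (ii) there is no bias, and the outcome depends on the start. The links in Theorem 3 depend on $h$. Example 3 below gives one fixed link whose trap persists as $h\to0$.

### 2.5. Some Practical Issues

First, (2.4) shows that SR takes exactly half of the ideal step. For normal predictors, $2\Gamma-B$ spans $\mathcal S_0$ after one population step. The update $B+\Psi D^{-1}$ does the same under the weaker condition of Proposition 1, whenever $D$ is nonsingular. It requires only a $d\times d$ inverse, whereas Step 2 solves a system of order $pd$.

Second, (2.5) makes a nearly orthogonal start look excellent. This should not be taken as advice, because $D$ becomes nearly singular there and sampling errors are amplified. The link and $p$ have no effect on the population path, but they do affect how large $n$ must be for the sample to follow it.

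Third, checking that the predictors look elliptical does not justify an arbitrary start. By Theorem 3(ii), the pilot can still matter for any such law other than the normal.

## 3. NUMERICAL EXAMPLES

These examples are exact calculations rather than simulations.

*Example 1.* Table 1 lists the errors given by (2.5) for a single index and normal predictors. The row $\tan\theta=3$ has $\cos^2\theta=1/10$, the average for a random start with $p=10$. The worst possible start is $\tan\theta=\sqrt2$. From every admissible start, twenty steps bring the error below $10^{-6}$.

Table 1: The Population Error $\Delta$ after $t$ Steps

| Initial $\tan\theta$ | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| 0.3 | 0.287 | 0.142 | 0.071 | 0.035 |
| $\sqrt2$ | 0.816 | 0.333 | 0.164 | 0.082 |
| 3 | 0.949 | 0.263 | 0.130 | 0.065 |
| 100 | 1.000 | 0.010 | 0.005 | 0.002 |

*Example 2.* Let $X$ be normal, $d_0=1$, $H=2$, and $G_1$ even. The OLS slope $\hat b$ of $z_1$ on $X$ then estimates zero. However, $\sqrt n\,\hat b$ has a centered normal limit with the nonsingular covariance $E\{(z_1-Ez_1)^2XX^\top\}$. Hence $|\hat b|/|B_0^\top\hat b|=O_p(1)$, and Theorem 2 applies. With probability tending to one, this inconsistent pilot leads to the same estimate as starting at the truth.

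*Example 3.* Let $X$ be uniform on the ball of radius $\sqrt{p+2}$. Let $f$ be the density of $X_1$, and note that $v(u)=E(X_2^2\mid X_1=u)=(p+2-u^2)/(p+1)$. Take orthonormal $\alpha,\alpha'\in\mathbb R^H$ whose entries sum to zero, and let
$$G_k(y)=1/H+c(\alpha_ky^2+\sqrt s\,\alpha_k'y)$$
on the support, with $s>0$ and $c>0$ small. Put $\kappa(\theta)=\cos^2\theta-\sin^2\theta/(p+1)$. Formula (C.4) of Appendix C gives $\theta_+=\theta-\arctan(N/V)$, where
$$N=\sin\theta\cos\theta\,\{2\kappa E(WqX_1X_2^2)+sE(WX_2^2)\},\qquad V=\kappa^2E(Wq^2Z_2^2)+s\cos^2\theta\,E(WZ_2^2).$$
Here $U=X_1$, and $q=q(U')$ is the local linear slope of $X_1^2$ on $X_1$.

As $h\to0$, the untrimmed region stays in a compact subset of $\{f>0\}$, on which $q(u)\to2u$ uniformly. With $I_j=\int u^j\rho(f)f^2v\,du$, the four expectations therefore tend to $2I_2$, $I_0$, $8I_2$ and $2I_0$. Choose $s$ so that $\sigma=sI_0/(4I_2)$ equals $p/(p+1)^2$. The angle map then converges in $C^1$ to
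$$\theta\mapsto\theta-\arctan\frac{(\kappa+\sigma)\sin\theta\cos\theta}{2(\kappa^2+\sigma\cos^2\theta)}.$$
This map fixes both $0$ and $\pi/2$, and has derivative $1/2$ at each. So one band of nearly orthogonal starts is attracted to exact orthogonality for all sufficiently small $h$. In the limit, it is attracted at the same rate at which good starts approach the truth.

## 4. CONCLUDING REMARKS

With a Gaussian kernel and normal predictors, SR needs no consistent pilot, and its population path is the same for every link. No other law satisfying (C1) gives global convergence for every single-index link, at any fixed bandwidth with at least three slices.

The results have several limits. Theorem 2 holds $p$ and the bandwidths fixed and gives no explicit sample size. The case $d>d_0$, which arises in cross-validation, is not covered, since under normality $D$ is then singular. Theorem 3 concerns worst-case links, so it leaves room for good behavior in particular non-normal models, including the mixture design in Example 6 of Wang and Xia (2008). It would be useful to know which links are safe for a given design, and which designs are safe for each fixed link as $h\to0$.

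## APPENDIX A. PROOFS OF PROPOSITION 1 AND THEOREM 1

A subscript $u$ on $E$, var or cov refers to the law reweighted by $K_h(U-u)/w(u)$. Thus $b_k(u)=\operatorname{var}_u(U)^{-1}\operatorname{cov}_u(U,z_k)$, and differentiation gives
$$\nabla_uE_u(z_k)=h^{-2}\operatorname{var}_u(U)\,b_k(u). \tag{A.1}$$
The local coefficients are continuous in $u$. Since $w(u)\to0$ as $|u|\to\infty$, only a bounded set of $u$ survives trimming. Hence all expectations in Section 2.2 are finite.

**Proof of Proposition 1.** Fix $u$, and write $K=K_h(U-u)$ and $r=z_k-a_k(u)-b_k(u)^\top(U-u)$. The normal equations of Step 1 are $E(Kr)=0$ and $E(KrU)=0$. The first removes $X'$ from $Z$ in the definition of $\Psi$, so that
$$\Psi=\sum_kE[\rho\{w(U')\}\,\ell_k(U')b_k(U')^\top],\qquad \ell_k(u)=E(KrX). \tag{A.2}$$
The second gives $B^\top\ell_k=0$. Hence $B^\top\Psi=0$, for any design.

By the hypothesis and (C2), $Q_0X$ is $N(0,Q_0)$ and independent of $(B_0^\top X,z_k)$. Gaussian integration by parts in $Q_0X$ gives
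$$Q_0\ell_k(u)=Q_0B\,E\{-h^{-2}(U-u)Kr-Kb_k(u)\}=-w(u)Q_0Bb_k(u),$$
where we used the normal equations again. Substituting in (A.2) proves (2.2).

Suppose that $D$ is nonsingular and $\Gamma-B=BC$ for some $d\times d$ matrix $C$. By (2.1),
$$\operatorname{tr}\{(BC)^\top\mathcal H(BC)\}=\operatorname{tr}(C^\top B^\top\Psi)=0,$$
so $C=0$. Thus, for any design,
$$\mathcal S(\Gamma)\subseteq\mathcal S(B)\quad\text{implies}\quad\Psi=0. \tag{A.3}$$
At a fixed point, (2.2) now gives $Q_0B=0$.

Finally, (2.2) shows that $B+\Psi D^{-1}=B_0C$ for some $C$, and that $B^\top B_0C=I_d$. For $d=d_0$ this is (2.3). ∎

**Proof of Theorem 1.** Suppose first that $D$ is nonsingular, and put $Q=I_p-BB^\top$. The vector $QZ$ is $N(0,2Q)$ and independent of $(U,U')$. Therefore $E(ZZ^\top\mid U,U')Q=2Q$. Since $\Psi=Q\Psi$, we obtain $\mathcal H(\Psi D^{-1})=2\Psi$, and (2.1) becomes
$$\Gamma=B+\tfrac12\Psi D^{-1}. \tag{A.4}$$
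By (2.2), $\Gamma^\top\Gamma\ge I_d$ and $Q_0\Gamma=Q_0B/2$. This proves (ii). For $d=d_0$, Proposition 1 shows that $B^\top B_0$ is nonsingular, and (2.3) gives (2.4).

Conversely, let $d=d_0$ and let $B^\top B_0$ be nonsingular. We show that $D$ is nonsingular. Under the reweighted law, $X$ is normal with mean $Bu/(1+h^2)$ and nonsingular covariance $\Omega=I_p-BB^\top/(1+h^2)$. Let $\tilde G_k$ be the convolution of $G_k$ with the $N(0,B_0^\top\Omega B_0)$ density. It is real analytic, and $E_u(z_k)=\tilde G_k\{B_0^\top Bu/(1+h^2)\}$. By (A.1),
$$b_k(u)=B^\top B_0\,\nabla\tilde G_k\{B_0^\top Bu/(1+h^2)\}.$$
Suppose that $Dc=0$ for some $c\ne0$. Then $c^\top b_k(u)=0$ for all $k$ on the nonempty open set $\{w>\omega_0\}$. Put $c'=B_0^\top Bc\ne0$. The derivative of each $\tilde G_k$ along $c'$ vanishes on an open set, and hence everywhere. Gaussian convolution is injective on bounded functions, so each $G_k$ is almost everywhere invariant under every translation along $c'$. This contradicts the minimality in (C2).

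To obtain (2.5), let $B_1$ be an orthonormal basis of $\mathcal S_0^\perp$. After rotating the columns of $B$, we can write $B=(B_0+B_1C)R$ with $R=(I+C^\top C)^{-1/2}$. The singular values of $C$, padded with zeros if necessary, are the tangents of the principal angles. By (2.4), $2\Gamma=B_0(R+R^{-1})+B_1CR$. In the coordinate $C$, the iteration is therefore
$$T(C)=CR(R+R^{-1})^{-1}=C(2I+C^\top C)^{-1}. \tag{A.5}$$
This proves (2.5). For $x\ge0$ we have $x/(2+x^2)\le\min(2^{-3/2},x/2)$. Also, $\tan\theta=2^{-3/2}$ corresponds to $\sin\theta=1/3$. The error bound follows. ∎

## APPENDIX B. PROOF OF THEOREM 2

**Lemma B.1.** *Fix $h$, and let $\mathcal K$ be a compact set of subspaces on which $T_h$ is defined. Then $T_h$ is defined and continuous near $\mathcal K$. With probability tending to one $\hat T_h$ is defined on $\mathcal K$, and $\hat T_h\to T_h$ uniformly there, in probability. If $X$ is normal, the first derivatives also converge uniformly in probability, and the error at each fixed subspace is $O_p(n^{-1/2})$.*

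*Proof.* Steps 1 and 2 make sense for any full-rank matrix $A$ in place of $B$. Let $\Gamma(A)$ be the population solution, and $\Gamma_n(A)$ the solution computed from the unstandardized data. If $S_n$ is the sample covariance, a linear change of variables shows that
$$\hat T_h\{\mathcal S(B)\}=\mathcal S\big[\Gamma_n\{B(B^\top S_nB)^{-1/2}\}\big].$$
We have $S_n\to I_p$ in probability, with error $O_p(n^{-1/2})$ in the normal case. It therefore suffices to prove the assertions for the coefficients of the Step 2 normal equations, with $A$ in a compact set $\mathcal A$ of full-rank matrices.

Let $\xi_i$ list the entries of $1$, $X_i$, $X_iX_i^\top$, $z_{ik}$ and $z_{ik}X_i$, where $i$ indexes the observations. Put
$$\mu_n(A,u)=n^{-1}\sum_iK_h(A^\top X_i-u)\xi_i,\qquad\mu=E\mu_n.$$
The summands are continuous on the compact set $\mathcal A\times(\mathbb R^d\cup\{\infty\})$, vanish at $u=\infty$, and are bounded by a multiple of $1+|X_i|^2$. The uniform law of large numbers gives $\sup|\mu_n-\mu|\to0$ in probability. Hence there is a constant $R_0$ such that, with probability tending to one, all $u$ with $|u|\ge R_0$ are trimmed for all $A\in\mathcal A$. For $|u|\le R_0+1$, the population design matrix of Step 1 is uniformly positive definite, by continuity and (C1).

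Each coefficient of the Step 2 equations has the form
$$n^{-1}\sum_j\Phi\{\mu_n(A,A^\top X_j),A,A^\top X_j,X_j\}. \tag{B.1}$$
Here $\Phi(\mu,A,u,x)$ contains the trimming factor and is a polynomial of degree at most two in $x$. Its coefficients are continuously differentiable in $(\mu,A,u)$ near the compact set of population values with $|u|\le R_0+1$. Replacing $\mu_n$ by $\mu$ thus changes (B.1) by at most a multiple of
$$\sup_{A\in\mathcal A,\,|u|\le R_0}|\mu_n-\mu|\cdot n^{-1}\sum_j(1+|X_j|^2).$$
What remains is an average of independent terms that are continuous in $A$ and have an integrable envelope. It converges uniformly to its expectation, which is continuous in $A$.

For normal $X$, the same argument applies to the first derivatives of $\mu_n$ and of (B.1), with envelopes that are polynomials in $|X|$. At a fixed $A$, the summands of $\mu_n$ are Lipschitz in $u$ with a square-integrable constant. They form a Donsker class over $|u|\le R_0$ (van der Vaart, 1998, Example 19.7), so the replacement error is $O_p(n^{-1/2})$. The central limit theorem gives the same order for the remaining average. ∎

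**Proof of Theorem 2.** Let $\mathcal K_\eta$ be the compact set of admissible starts. In the coordinate of (A.5), let $\mathcal U=\{C:|C|\le1/2\}$. By Theorem 1, every $T_h$ maps $\mathcal K_\eta\cup\mathcal U$ into $\{|C|\le2^{-3/2}\}$, which lies in the interior of $\mathcal U$. Only finitely many bandwidths are used. By Lemma B.1, with probability tending to one, all the corresponding sample maps send $\mathcal K_\eta\cup\mathcal U$ into $\mathcal U$.

Put $P=(2I+C^\top C)^{-1}$, so that $|P|\le1/2$. The derivative of (A.5) in the direction $\dot C$ is
$$\dot CP-CP(\dot C^\top C+C^\top\dot C)P.$$
On $\mathcal U$, its norm is at most $(1/2+|C|^2/2)|\dot C|\le(5/8)|\dot C|$. The set $\mathcal U$ is convex, so by Lemma B.1 the map $\hat T_\hbar$ is a $2/3$-contraction of $\mathcal U$ with probability tending to one.

On that event, let $\hat C_n$ be its unique fixed point in $\mathcal U$, and $\hat{\mathcal S}_n$ the corresponding subspace. Off the event, define $\hat{\mathcal S}_n$ arbitrarily. The diameter of $\mathcal U$ is one, and the distance $\Delta$ between the subspaces with coordinates $C$ and $C'$ is at most $|C-C'|$. This gives the geometric bound. Finally, $|\hat C_n|\le(2/3)|\hat C_n|+|\hat T_\hbar(0)|$ and $T(0)=0$. Hence $|\hat C_n|\le3|\hat T_\hbar(0)|=O_p(n^{-1/2})$. ∎

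## APPENDIX C. PROOF OF THEOREM 3

Both parts reduce to the sign of a quadratic form in the link. The following lemma shows that such a form can be nonnegative only in very special cases. Write $C_c^\infty$ for the smooth, compactly supported functions on $\mathbb R$.

**Lemma C.1.** *Let $U$ be a real random variable with a density, and let $\psi(U)$ be real and integrable. Let $\nu$ be a nonzero, finite, atomless positive measure on a compact interval $J$, and let $m,c_0,c_1$ be real continuous functions on $J$. For $g\in C_c^\infty$, put*
$$L_g(\tau)=E\{g(U)e^{\tau U}\},\qquad M_g(\tau)=E\{g(U)\psi(U)e^{\tau U}\}.$$
*Define $\mathcal D_0M=M$ and $\mathcal D_1M=M'-h^2\tau M$, and fix $j\in\{0,1\}$. If*
$$\int(L_g'-mL_g)(\mathcal D_jM_g+c_0L_g+c_1L_g')\,d\nu\ge0$$
*for every real $g\in C_c^\infty$, then $\psi(U)$ is almost surely a polynomial in $U$ of degree at most $1-j$.*

*Proof.* Allow $g$ to be complex, and let $\mathcal E$ be the closure of the pairs $(L_g,M_g)$ in the complex space $C^1(J)\times C^1(J)$. The form
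$$\mathcal Q(L,M)=\operatorname{Re}\int\overline{(L'-mL)}\,(\mathcal D_jM+c_0L+c_1L')\,d\nu$$
is continuous. Its value for a complex $g$ is the sum of its values for the real and imaginary parts of $g$. Thus $\mathcal Q\ge0$ on $\mathcal E$.

For $\zeta\in\mathbb C$, put $e_\zeta(\tau)=e^{\zeta\tau}$. For a continuous linear functional $a$ on $C^1(J)$, the function $\hat a(\zeta)=a(e_\zeta)$ is entire, and $a(L_g)=E\{g(U)\hat a(U)\}$. A pair of functionals $(a,b)$ therefore annihilates $\mathcal E$ exactly when
$$\hat a(U)+\psi(U)\hat b(U)=0\quad\text{almost surely}. \tag{C.1}$$
Since $U$ has a density, an entire function that vanishes at $U$ almost surely vanishes identically.

*Step 1: The functions $L_g'-mL_g$ are dense in $C(J)$.* If $a$ annihilates every $L_g$, then $\hat a\equiv0$. So $a$ annihilates all polynomials, and $a=0$. The $L_g$ are thus dense in $C^1(J)$. The continuous map $L\mapsto L'-mL$ sends $C^1(J)$ onto $C(J)$, which proves the claim.

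*Step 2: No pair $(0,e_\zeta)$ belongs to $\mathcal E$.* Otherwise, for every $g$ and every $\lambda\in\mathbb C$,
$$0\le\mathcal Q(L_g,M_g+\lambda e_\zeta)=\mathcal Q(L_g,M_g)+\operatorname{Re}\Big\{\lambda\int\overline{(L_g'-mL_g)}\,\mathcal D_je_\zeta\,d\nu\Big\}.$$
The last integral must then vanish for every $g$. By Step 1, $\mathcal D_je_\zeta=0$ almost everywhere with respect to $\nu$. This is impossible, since $\mathcal D_je_\zeta=(\zeta-h^2\tau)^je^{\zeta\tau}$ has at most one zero.

*Step 3: The function $\psi$ has an entire version.* By Step 2 and the Hahn–Banach theorem, for each $\zeta$ some annihilating pair has $\hat b(\zeta)\ne0$. By (C.1), any two annihilating pairs satisfy $\hat a_1\hat b_2\equiv\hat a_2\hat b_1$. The ratios $-\hat a/\hat b$ therefore define a single entire function. It agrees with $\psi$ at $U$ almost surely, and we call it $\psi$ as well. Every annihilating pair satisfies $\hat a+\psi\hat b\equiv0$. By the Hahn–Banach theorem again, $(e_\zeta,\psi(\zeta)e_\zeta)\in\mathcal E$ for every $\zeta\in\mathbb C$.

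*Step 4: Growth at infinity.* Evaluating $\mathcal Q$ at this pair gives
$$\operatorname{Re}\int(\bar\zeta-m)\{\psi(\zeta)(\zeta-h^2\tau)^j+c_0+c_1\zeta\}\,e^{2\tau\operatorname{Re}\zeta}\,d\nu\ge0.$$
Divide by $|\zeta|^2\int e^{2\tau\operatorname{Re}\zeta}d\nu$, and put $F(\zeta)=\zeta^{j-1}\psi(\zeta)$. The functions $m$, $c_0$, $c_1$ and $\tau$ are bounded on $J$. So there is a constant $c>0$ such that
$$\operatorname{Re}F(\zeta)\ge-c-|F(\zeta)|/2\quad\text{for all large }|\zeta|.$$
Near infinity, $F$ thus omits an open set that contains all large negative numbers. By the Casorati–Weierstrass theorem, infinity is not an essential singularity of $F$. Nor is it a pole, since near a pole all large values are attained. Hence $F$ is bounded near infinity, and $|\psi(\zeta)|=O(|\zeta|^{1-j})$. Liouville's theorem completes the proof. ∎

We apply the lemma with $d=1$ and $\tau=u/h^2$. Note that $K_h(x-u)=K_h(u)e^{-x^2/(2h^2)}e^{\tau x}$, and that multiplication by $e^{-x^2/(2h^2)}$ is a bijection of $C_c^\infty$. For a link $g\in C_c^\infty$, let $L$ and $M$ be the transforms in the lemma of $g(x)e^{-x^2/(2h^2)}$. With $m=E_u(U)$, the local linear slope of $g(U)$ is
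$$b_g(u)=\frac{K_h(u)\,(L'-mL)(\tau)}{w(u)\operatorname{var}_u(U)}. \tag{C.2}$$
Let $\nu$ be the image, under $u\mapsto u/h^2$, of the measure
$$\frac{\rho\{w(u)\}K_h(u)^2}{w(u)\operatorname{var}_u(U)}\,P(U\in du).$$
By (C1) and (C3), $\nu$ is finite, nonzero, atomless and compactly supported.

Fix orthonormal $\alpha,\alpha'\in\mathbb R^H$ whose entries sum to zero, which is possible since $H\ge3$. Our models have $B_0=\beta$ and
$$G_k=1/H+c(\alpha_kg_1+\sqrt s\,\alpha_k'g_2), \tag{C.3}$$
where $g_1$ and $g_2$ are bounded and smooth, $s\ge0$, and $c>0$ is small enough that all $G_k$ are positive. To realize (C.3), give $Y$ the conditional density $\sum_kG_k(\beta^\top X)f_k(y)$, where $f_k$ is a smooth density supported in slice $k$. The quantities $\Psi$, $D$ and $\mathcal H$ are quadratic in the link and unaffected by added constants. Each therefore equals $c^2$ times the contribution of $g_1$ plus $c^2s$ times that of $g_2$.

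**Proof of (i).** A random vector with finite mean is spherical if $E(\gamma^\top X\mid\beta^\top X)=0$ for all orthonormal pairs $\beta,\gamma$ (Eaton, 1986). So we can choose such a pair for which, with $U=\beta^\top X$, the variable $\psi(U)=E(\gamma^\top X\mid U)$ is not almost surely zero. It is not affine in $U$, because $E\psi(U)=E\{U\psi(U)\}=0$.

Take $B=\beta$, $s=0$ and $g_1=g\in C_c^\infty$. Let $\psi(U)+c_0(u)+c_1(u)U$ be the residual from the weighted linear regression of $\psi(U)$ on $U$ at $u$. Taking residuals is a self-adjoint operation for the weighted inner product. Therefore
$$\gamma^\top\ell_k(u)=c\alpha_kE[K_h(U-u)g(U)\{\psi(U)+c_0+c_1U\}]=c\alpha_kK_h(u)(M+c_0L+c_1L').$$
By (A.2) and (C.2),
$$\gamma^\top\Psi=c^2\int(L'-mL)(M+c_0L+c_1L')\,d\nu.$$
By Lemma C.1 with $j=0$, this is negative for some $g$. Then $\Psi\ne0$, so $D>0$ and the model is not constant. By (A.3), $\Gamma$ is not a multiple of $\beta$. Thus $T_h$ is defined at $\mathcal S_0$ and does not fix it. It is continuous there by Lemma B.1, so no orbit can converge to $\mathcal S_0$. ∎

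**Proof of (ii).** *Step 1: Reduction to one angle.* By sphericity, we may take $B$ to be the first coordinate vector $\mathbf e_1$ and $\beta=\mathbf e_1\cos\theta+\mathbf e_2\sin\theta$. Subscripts on $X$ and $Z$ now denote coordinates, so $U=X_1$. For a continuously differentiable $g$ with bounded derivative, put
$$b_g(u,\theta)=\operatorname{cov}_u\{X_1,g(\beta^\top X)\}/\operatorname{var}_u(X_1),$$
$$N_g(\theta)=E\{Wb_g(U',\theta)X_2\,g(\beta^\top X)\},\qquad V_g(\theta)=E\{Wb_g(U',\theta)^2Z_2^2\}.$$
These functions are continuously differentiable in $\theta$. For the model (C.3), put $N_s=N_{g_1}+sN_{g_2}$ and $V_s=V_{g_1}+sV_{g_2}$.

The law of $X$ is invariant under coordinate reflections. With (A.2), this shows that $\Psi=c^2N_s\mathbf e_2$ and $\mathcal H(\mathbf e_2)=c^2V_s\mathbf e_2$. Whenever $V_s>0$, the map $T_h$ is therefore defined, and $\Gamma=\mathbf e_1+(N_s/V_s)\mathbf e_2$. The new signed angle is
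$$F_s(\theta)=\theta-\arctan\{N_s(\theta)/V_s(\theta)\}. \tag{C.4}$$
Reflecting the second coordinate gives $N_g(0)=0$. Reflecting the first coordinate of both $X$ and $X'$ gives $N_g(\pi/2)=0$. Hence $\tilde N_g=N_g/(\sin\theta\cos\theta)$ extends continuously to $[0,\pi/2]$, with end values $N_g'(0)$ and $-N_g'(\pi/2)$.

*Step 2: A link that pulls toward the truth.* For $g(y)=y$, we have $b_g=\cos\theta$ and $\tilde N_g=E(WX_2^2)>0$. Let $g_2(y)=\lambda\tanh(y/\lambda)$. By dominated convergence, $N_{g_2}\to N_g$ in $C^1[0,\pi/2]$ as $\lambda\to\infty$. Both functions vanish at the endpoints, so $\tilde N_{g_2}\to\tilde N_g$ uniformly. Fix $\lambda$ so large that $\tilde N_{g_2}>0$ on $[0,\pi/2]$. Then $V_{g_2}>0$ on $(0,\pi/2)$, because $V_{g_2}=0$ would force $N_{g_2}=0$. Also $V_{g_2}(0)>0$, because $g_2$ is strictly increasing.

*Step 3: A link that pushes away from the truth.* Put $v(X_1)=E(X_2^2\mid X_1)$. Let $\chi$ be bounded, with a bounded continuous derivative. The expectation
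$$E\{\chi(X_1\cos\theta+X_2\sin\theta)(X_2\cos\theta-X_1\sin\theta)\}$$
does not depend on $\theta$. Differentiating it at zero gives
$$E\{v(X_1)\chi'(X_1)\}=E\{X_1\chi(X_1)\}. \tag{C.5}$$
If $v$ were constant, it would equal one. Then (C.5) with $\chi(x)=e^{i\omega x}$ would make $X_1$ standard normal, and sphericity would make $X$ normal. So $v$ is not constant.

For $g\in C_c^\infty$, we have $N_g'(0)=E\{Wb_g(U',0)X_2^2g'(X_1)\}$. Take $\psi=v$, and apply (C.5) to $\chi=K_h(\cdot-u)g$. This gives
$$\begin{aligned}E\{K_h(X_1-u)X_2^2g'(X_1)\}&=E[K_h(X_1-u)g(X_1)\{X_1+h^{-2}v(X_1)(X_1-u)\}]\\&=h^{-2}K_h(u)(\mathcal D_1M+h^2L').\end{aligned}$$
By (C.2),
$$N_g'(0)=h^{-2}\int(L'-mL)(\mathcal D_1M+h^2L')\,d\nu.$$
Lemma C.1 with $j=1$ now provides $g_1\in C_c^\infty$ with $N_{g_1}'(0)<0$.

We can also arrange that $V_{g_1}(\pi/2)>0$. Suppose that $V_g(\pi/2)=0$ for every $g\in C_c^\infty$. As in (A.1), the analytic function $u\mapsto E_u\{g(X_2)\}$ then has zero derivative on a set of positive measure, so it is constant. By injectivity of Gaussian convolution, $E\{g(X_2)\mid X_1\}$ is constant for every $g$. Then $X_1$ and $X_2$ are independent and $v$ is constant, a contradiction. So some $g_3\in C_c^\infty$ has $V_{g_3}(\pi/2)>0$. If $V_{g_1}(\pi/2)=0$, add a small multiple of $g_3$ to $g_1$. This makes $V_{g_1}(\pi/2)$ positive and keeps $N_{g_1}'(0)$ negative.

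*Step 4: Balancing the two links.* We now have $V_s>0$ on $[0,\pi/2]$ for every $s>0$. In particular, $\mathcal S_0$ is a fixed point. The function $R=-\tilde N_{g_1}/\tilde N_{g_2}$ is continuous on $[0,\pi/2]$, with $R(0)>0$, and
$$N_s=(s-R)N_{g_2}.$$
Let $s^*=\max R>0$, and let $\theta^*$ be the largest maximizer of $R$. Then $N_{s^*}(\theta^*)=N_{s^*}'(\theta^*)=0$. If $\theta^*$ is interior, this holds because $N_{s^*}\ge0$ vanishes there. If it is an endpoint, it follows from the end values in Step 1. Thus $F_{s^*}'(\theta^*)=1$. Choose $\delta\in(0,s^*)$ so that $F_s'(\theta)>0$ whenever $|s-s^*|\le\delta$ and $\theta\in[0,\pi/2]$ is within $\delta$ of $\theta^*$.

Suppose that $\theta^*<\pi/2$. Choose $\theta_2\in(\theta^*,\pi/2)$ within $\delta$ of $\theta^*$, so that $R(\theta_2)<s^*$. Next choose $s$ with $\max\{R(\theta_2),s^*-\delta\}<s<s^*$. Finally choose $\theta_1\in(\theta^*,\theta_2)$ with $R(\theta_1)>s$. Then $F_s(\theta_1)>\theta_1$ and $F_s(\theta_2)<\theta_2$. By monotonicity, $F_s$ maps $[\theta_1,\theta_2]$ into $(\theta_1,\theta_2)$.

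Suppose instead that $\theta^*=\pi/2$. Put $\theta_2=\pi/2$ and choose $s\in(s^*-\delta,s^*)$. Choose $\theta_1\in(0,\pi/2)$ within $\delta$ of $\pi/2$, with $R(\theta_1)>s$. Then $F_s(\theta_1)>\theta_1$ and $F_s(\pi/2)=\pi/2$, so $F_s$ maps $[\theta_1,\pi/2]$ into $(\theta_1,\pi/2]$.

In either case, let $\mathcal T$ be the set of lines whose angle with $\mathcal S_0$ lies in $[\theta_1,\theta_2]$. It is compact, has nonempty interior, excludes $\mathcal S_0$, and is mapped by $T_h$ into its interior. The image $T_h(\mathcal T)$ is compact, so Lemma B.1 gives $\hat T_h(\mathcal T)\subseteq\mathcal T$ with probability tending to one. ∎
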